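# Worst-Case Hardness of Recovering Identifiable Causal Relations from Subsampled Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-Gaussian noise can make the transition matrix of an $n$-dimensional vector autoregression identifiable when only every $k$th observation is kept (Gong et al., 2015). We show that it need not make the matrix efficiently computable. For every fixed $k\ge3$ and every centered non-Gaussian distribution with finite variance, we construct sparse, well-conditioned models whose noise terms all have that distribution up to scale. Their transition matrices are identifiable, up to a possible global sign for even $k$, and $O(\log n)$ observations determine them within the family. Yet unless NP = RP, no polynomial-time algorithm estimates them to a small constant error from the exact output of independent component analysis (ICA). If the noise can be sampled efficiently, access to the data does not help. Hardness persists for suitable noise distributions that are each shared by at most 128 variables. For estimation from data, it also persists for distributions that are all distinct but very close. The case $k=2$ is different. There an exactly identifiable, stable, invertible matrix with no parallel mixing columns can be computed from the exact ICA output in quasi-polynomial time, and this task is at least as hard as isomorphism of rigid graphs.

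## 1. Introduction

Time series are often recorded more slowly than their components interact. If a vector autoregression (VAR) with transition matrix $A$ is observed once every $k$ steps, Granger causal analysis returns $A^k$, which can give a very different causal picture. Gong et al. (2015) showed how non-Gaussian noise resolves this. The observed residuals are linear mixtures of $nk$ independent sources, so ICA theory determines the columns of $[I\ A\ \cdots\ A^{k-1}]$ up to order and scale. Their assumption A2, which requires the $n$ noise distributions to differ even after rescaling, is then used to put the columns in order.

Turning this into a scalable method has been difficult. The EM algorithms of Gong et al. and of Tank et al. (2019) take time exponential in $nk$ per iteration. Gong et al. also gave a mean field approximation and named large-scale estimation as a goal for future work. Ding et al. (2019) later proposed a likelihood-free method. Overcomplete ICA itself has polynomial-time algorithms under nondegeneracy conditions (Goyal et al., 2014). One might therefore expect every well-conditioned, identifiable model to be efficiently learnable.

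We show that this fails for every $k\ge3$ unless NP = RP. The obstacle is the ordering step, which remains NP-hard under randomized reductions when the columns are known exactly and only one ordering is correct. It arises when variables share a noise distribution, as they do in the simulations of Gong et al. For $k=2$ and nondegenerate models, exact identifiability has the opposite effect: it forces enough group structure to reduce the ordering step to graph isomorphism.

The closest earlier lower bound is due to Hyttinen et al. (2016). Using the hardness of Boolean matrix roots (Kutz, 2004), they proved that it is NP-complete, for each $k\ge2$, to decide whether a given set of directed edges can arise by subsampling. Cubitt et al. (2012) and Bausch & Cubitt (2016) proved hardness for generators and roots of stochastic matrices. These results ask whether a root exists, and their input omits the residual distribution, which is what identifies the root in the non-Gaussian model. In our instances the model is correctly specified, the whole observed law is given, and the answer is unique up to sign.

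Our proof draws on computational group theory. Luks (1993) showed that membership in a product of three permutation groups is NP-complete, while the case of two groups is closely related to graph isomorphism; see also Lohrey et al. (2022). Lubiw (1981) showed that order constraints can make automorphism problems NP-complete. We need a solution-preserving version of these phenomena. We build it from gadgets in the style of Cai et al. (1992) and from the sign relation of the Mermin–Peres square (Mermin, 1990). The main new step is to realize this problem exactly as a subsampled VAR with no unintended representations.

Section 2 isolates the ordering problem. Section 3 treats distinct noise distributions and $k=2$. Section 4 presents the lower bound and its construction, and Section 5 discusses their scope. The longer proofs are in the Supplementary Material.

## 2. Subsampled Data and Their ICA Summary

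Consider the stationary process

$$x_t=Ax_{t-1}+e_t,\qquad x_t\in\mathbb R^n, \tag{1}$$

with independent noise terms $e_{it}$ whose laws do not depend on $t$. The observations $\tilde x_t=x_{1+(t-1)k}$ satisfy

$$\tilde x_{t+1}=M\tilde x_t+\sum_{l=0}^{k-1}A^le_{1+tk-l},\qquad M=A^k. \tag{2}$$

The factor $k$ is known. A *representation* of the observed process is any triple $(A',e',k)$ that generates it through (2), with independent noise terms that are also independent of the past. We call $A$ *identifiable* if every representation has $A'=A$, whatever its noise distributions.

Write $e_{it}=\sigma_i\xi_{it}$, where $\sigma_i>0$ and $\xi_{it}$ has a known non-Gaussian law $\nu_{\chi(i)}$ with mean zero and finite positive variance. We call $\chi(i)$ the *type* of variable $i$. Let $\varphi_a$ be the logarithm of the characteristic function of $\nu_a$ near zero. Write $\varphi\equiv\psi$ if $\varphi-\psi$ is a polynomial near zero.

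Different types must be distinguishable, meaning that $\varphi_a(c\,\cdot)\not\equiv\varphi_{a'}$ for $a\ne a'$ and $c\ne0$. This is no restriction when there is one type. A law is *strongly asymmetric* if $\varphi(-\,\cdot)\not\equiv\varphi$. For example, the centered Gamma law of shape $\alpha$ has $\varphi(s)=-\alpha\log(1-\mathrm is)-\mathrm i\alpha s$. These laws are strongly asymmetric, and different shapes are distinguishable.

Let $b_1,\dots,b_n$ be the standard basis, and put

$$X=\{\sigma_iA^lb_i:\ 1\le i\le n,\ 0\le l<k\}.$$

The vector $\sigma_iA^lb_i$ has type $\chi(i)$ and *lag* $l$. The model is *regular* if $A$ is invertible, its eigenvalues have modulus below one, and these $nk$ vectors are pairwise non-parallel. In that case $E=\{\sigma_ib_i\}$ consists of the members of $X$ that lie on coordinate axes.

The *ICA summary* is the pair $(M,X)$, where $X$ is unordered and its vectors carry their types but not their lags. It includes the correct scales and signs, and it determines the observed law. A *solution* of $(M,X)$ is a matrix $B$ such that

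$$B^k=M,\qquad X=\{B^lv:\ v\in E,\ 0\le l<k\}. \tag{3}$$

Here and below, the image of a typed vector keeps its type. Every solution gives a representation $(B,e,k)$. Define the multiset $Y=(X\setminus E)\cup ME$.

**Lemma 1.** *Let $M$ be stable and invertible, let $X$ be any finite set of typed nonzero vectors, and let $E\subseteq X$. If $B^k=M$ and $BX=Y$, then (3) holds.*

*Proof.* Consider the formal integer combination of typed vectors $W=X-\sum_{l<k}B^lE$. Then $BW-W=BX-Y=0$, so $B$ permutes the finite support of $W$. A stable matrix has no nonzero periodic vector, so $W=0$. □

The next statement refines Proposition 1 of Gong et al.

**Proposition 1.** *Let $(A,e,k)$ be regular and let $(A',e',k)$ be another representation. Then $A'^k=M$, and $A'$ maps $X$ onto $Y$ up to the signs of the individual vectors. If all types are strongly asymmetric, then $A'X=Y$, so $A'$ is a solution.*

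*Proof.* We use two classical facts (Kagan et al., 1973, Chapter 1).

**Lemma 2.** *(a) Let $v_1,\dots,v_p$ be nonzero and pairwise non-parallel. If continuous functions $\psi_i$ satisfy $\sum_i\psi_i(\langle v_i,\omega\rangle)=0$ for $\omega$ near zero, then each $\psi_i$ is a polynomial near zero. (b) A law whose log-characteristic function is a polynomial near zero is Gaussian or a point mass.*

Regressing $\tilde x_{t+1}$ on $\tilde x_t$ gives $A'^k=M$. Let $\varphi_i'$ be the log-characteristic function of $e'_{it}/\sigma_i$. The two residuals have the same law, so near zero

$$\sum_{v\in X}\varphi_{\mathrm{type}(v)}(\langle v,\omega\rangle)=\sum_{i,l}\varphi'_i(\langle\sigma_iA'^lb_i,\omega\rangle). \tag{4}$$

Group the terms by the line spanned by their vector. By Lemma 2(a), the two sides agree on each line up to a polynomial. By Lemma 2(b), the left side is non-polynomial on $nk$ lines. The right side has only $nk$ terms, so it has exactly one on each of these lines.

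If $\sigma_iA'^lb_i=cv$ with $v\in X$, we obtain $\varphi_{\mathrm{type}(v)}\equiv\varphi_i'(c\,\cdot)$. The case $l=0$ gives $\varphi'_i\equiv\varphi_{\chi(i)}$. Hence $v$ has type $\chi(i)$, and $\varphi=\varphi_{\chi(i)}$ satisfies $\varphi\equiv\varphi(c\,\cdot)$.

Suppose $|c|\neq1$. Replacing $c$ by $1/c$ if needed, assume $|c|<1$. Then $p(s)=\varphi(s)-\varphi(cs)$ is a polynomial with $p(0)=0$, so $\varphi(s)=\sum_{j\ge0}p(c^js)$ is a polynomial. This contradicts Lemma 2(b). Thus $c=\pm1$, and $c=1$ under strong asymmetry. So $X=\{\pm A'^lv:v\in E,\ l<k\}$ for some choice of signs, and applying $A'$ proves the claim. □

The proof uses only $A'^k=M$ and the local identity (4).

## 3. Recovering the Causal Relations When the Lags Can Be Found

In algorithmic statements, $M$ and $X$ are rational and given exactly. A graph is *rigid* if its only automorphism is the identity.

**Theorem 1.** *Consider the task of computing $A$ from the ICA summary of a regular model.*

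*(i) If no two variables share a type, the summary has only one solution, and it can be computed in polynomial time for every $k\ge2$.*

*(ii) If $A$ is identifiable and the lag of each vector is supplied, the task can be solved in polynomial time with a graph isomorphism oracle. For $k=2$, the lags need not be supplied.*

*(iii) Suppose the task can be solved in polynomial time for $k=2$, identifiable $A$, and a single strongly asymmetric type. Then isomorphism of rigid graphs can be decided in polynomial time.*

The proof is in Section S1. Part (i) is an algorithmic form of the argument of Gong et al., who order each type by Euclidean length. That ordering is justified when the singular values of $A$ are below one, as Tank et al. assume. We use a norm that works for every stable $A$.

Graph isomorphism can be solved in quasi-polynomial time (Babai, 2016). By part (ii), the identifiable case with $k=2$ is therefore not NP-hard, even under randomized reductions, unless NP has randomized quasi-polynomial algorithms.

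## 4. Hardness for Subsampling Factors of Three or More

### 4.1. The Lower Bound

Call $\hat A$ *accurate* if, for $A_*=A$ or $A_*=-A$,

$$\max_{i,j}|\hat A_{ij}-(A_*)_{ij}|\le0.1\qquad\text{or}\qquad\|\hat A-A_*\|_F^2\le\frac{\|A\|_F^2}{8000k^2}.$$

A law is *samplable* if a draw can be generated to within $2^{-p}$, except with probability $2^{-p}$, in time polynomial in $p$. A polynomial-time estimator reads the observations to polynomially many bits, and must work for any approximations of that precision.

**Theorem 2.** *For every fixed $k\ge3$ there is a family $\mathcal M_k$ of pairs $(A,\sigma)$ with the following properties. Let $\nu$ be any non-Gaussian law with mean zero and finite positive variance, and let every $\xi_{it}$ have law $\nu$.*

*(i) Each model is regular and has $A^k=2^{-k}I$. The singular values of $A$ lie in $[0.4,0.6]$, its diagonal entries are nonzero, and its graph is weakly connected. Each row and column has $O_k(1)$ nonzero entries. The entries of $A$ and $\sigma$ lie in a finite set of rationals depending only on $k$.*

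*(ii) Every representation has $A'=\pm A$. If $k$ is odd or $\nu$ is strongly asymmetric, then $A$ is identifiable.*

*(iii) Some estimator returns $A$ exactly on every model in $\mathcal M_k$, with probability at least $1-\delta$, from $O_{k,\nu}(\log(n/\delta))$ observations.*

*(iv) Unless NP = RP, no randomized algorithm running in time polynomial in $n$ returns an accurate estimate from the ICA summary with probability at least $2/3$ on every model in $\mathcal M_k$. If $\nu$ is samplable, this remains true when the algorithm also receives polynomially many observations.*

The identifiability conclusion in (ii) is the one that Gong et al. draw in their Theorem 2(iii), although A2 fails here. The next result shows that neither a bounded relaxation of A2, nor A2 without a quantitative margin, restores tractability.

**Corollary 1.** *Fix $k\ge3$ and assume NP ≠ RP.*

*(i) The models in $\mathcal M_k$ can be given centered Gamma noise with integer shapes, each shape used by at most 128 variables, so that $A$ is identifiable and both conclusions of Theorem 2(iv) hold.*

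*(ii) Let $\xi_{it}$ instead be centered Gamma with shape $1+i2^{-n}$. The models then satisfy assumptions A1 (stability) and A2 of Gong et al., and $A$ is identifiable. For large $n$, $O(\log n)$ observations determine $A$ within the family with probability $0.9$. No polynomial-time algorithm returns an accurate estimate from the observations with probability at least $2/3$ on all these models.*

These results are proved in Sections S4 and S5. We now describe the construction, which has two stages.

### 4.2. From Circuits to Marked Graphs

A *NAND system* consists of variables and at least one gate. A gate is a triple $(c_0,c_1,c_2)$ of variables, not necessarily distinct, and imposes $y_{c_2}=1+y_{c_0}y_{c_1}$ over $\mathbb F_2$. We require that the incidence graph of variables and gates be connected, and that each variable occur in at most four gates. Variables and gates together are called *nodes*.

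A *marked graph* is a weakly connected directed graph with no loops, out-degrees at least two, and positive odd integer weights. Each vertex $u$ has a *phase* $r(u)\in\{0,\dots,k-1\}$, and some vertices of phases 0 and 1 are marked. A *rotation* is a weight-preserving automorphism $\pi$ such that:

- **R1.** $\pi^k$ is the identity.
- **R2.** $r(\pi u)\equiv r(u)+1\pmod k$ for all $u$.
- **R3.** A vertex $u$ of phase 0 is marked if and only if $\pi u$ is marked.

**Lemma 3.** *Fix $k\ge3$. From a NAND system with $q$ nodes one can compute in polynomial time a marked graph with at most $128k^2q$ vertices and the following properties.*

*(a) Rotations correspond bijectively to satisfying assignments. Each variable $c$ has two designated vertices $u_c,u_c'$, and $y_c=1$ if and only if $\pi u_c=u'_c$.*

*(b) For every rotation $\pi$ and vertex $u$, there is an arc $\pi u\to u$.*

*(c) The weights are $O_k(1)$. Each vertex reaches, and is reached from, $O_k(1)$ vertices along directed paths.*

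The proof is in Section S2.

### 4.3. From Marked Graphs to Subsampled Processes

Take a marked graph with $n$ vertices, in- and out-degrees at most $d$, and weights at most $w$. Let $N_{u'u}$ be the weight of the arc $u\to u'$, or zero if it is absent. For $0\le j<k$, define

$$f(u,j)=b_u+\varepsilon\theta_jNb_u,\qquad\theta_j=2^j-1,\qquad\varepsilon=\frac1{20\cdot2^kd^2w^2}.$$

Each vertex thus carries $k$ coplanar vectors, one of which will become a coordinate axis. Its index is $J(u)=r(u)$ if $u$ is unmarked, and $J(u)=1-r(u)$ if $u$ is marked. Put $U(u)=\{J(u)\}$ if $r(u)=0$, and $U(u)=\{0,\dots,r(u)\}$ otherwise. Define

$$h(u,j)=r(u)+k\,\mathbf 1[j\notin U(u)],\qquad h'(u,j)=h(u,j)+k\,\mathbf 1[j=J(u)].$$

Let $F$ be the matrix with columns $f(u,J(u))$. Our summary is

$$M=2^{-k}I,\qquad X=\{2^{-h(u,j)}F^{-1}f(u,j)\}_{u,j}. \tag{5}$$

Its axis vectors are $\sigma_ub_u$ with $\sigma_u=2^{-r(u)}$. The set $Y$ is obtained from (5) by replacing $h$ with $h'$. Computing (5) requires no knowledge of a rotation.

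**How the lags are hidden: An illustration.** For $k=3$, the table lists $h(u,\cdot)$ along an orbit of a rotation. A star indicates the axis vector.

| Orbit | Phase 0 | Phase 1 | Phase 2 | Lags at phase 2 |
|---|---|---|---|---|
| unmarked | $(0^*,3,3)$ | $(1,1^*,4)$ | $(2,2,2^*)$ | $(2,1,0)$ |
| marked | $(3,0^*,3)$ | $(1^*,1,4)$ | $(2,2,2^*)$ | $(1,2,0)$ |

A mark exchanges the order in which two sources enter. By phase 2 the exponents no longer record that order. Marks therefore constrain one step of the rotation and leave the other steps free.

**Lemma 4.** *Let $k\ge3$. The matrix $F$ is invertible, and the $nk$ vectors in (5) are pairwise non-parallel. For each rotation $\pi$, with permutation matrix $\Pi$, the matrix*

$$A_\pi=\tfrac12F^{-1}\Pi F$$

*is a solution of (5). Conversely, if $B^k=M$ and $B$ maps $X$ onto $Y$ up to the signs of the individual vectors, then $B=\pm A_\pi$ for some rotation $\pi$.*

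The proof is in Section S3. We define $\mathcal M_k$ as the set of pairs $(A_\pi,\sigma)$ obtained from NAND systems with exactly one satisfying assignment. By Lemma 3(c), we may fix $d$ and $w$ as functions of $k$ alone.

## 5. Conclusion

For $k\ge3$, the identifiability result of Gong et al. cannot be strengthened to a polynomial-time estimation guarantee under the same assumptions, unless NP = RP. For regular, identifiable models with a known ICA summary, we have also located the difficulty. Distinct types make the problem polynomial, known lags reduce it to graph isomorphism, and without either it is NP-hard under randomized reductions.

These are worst-case results and say nothing about generic matrices. The hard models have self influences of both signs. Their column angles are bounded below independently of $n$, but by a very small constant. Two questions remain open here: the smallest number that can replace 128 in Corollary 1, and whether the identifiable case $k=2$ is as hard as general graph isomorphism.

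# Supplementary Material

## S1. Proof of Theorem 1 in Section 3

**Part (i).** Solve the linear equation $\Sigma=M\Sigma M^\top+\sum_{v\in X}vv^\top$. Its unique solution is $\Sigma=\sum_{l\ge0}A^lD(A^l)^\top$, where $D=\mathrm{diag}(\sigma_i^2)$. Thus $A\Sigma A^\top=\Sigma-D\prec\Sigma$, which gives $\|\Sigma^{-1/2}A\Sigma^{1/2}\|<1$.

Within a type, $v^\top\Sigma^{-1}v$ therefore decreases strictly with the lag. The vector of type $\chi(i)$ with the second largest value is $\sigma_iAb_i$. This procedure uses only the summary and applies to every solution, so the solution is unique.

**Part (ii).** Let $E_l$ be the set of vectors of lag $l$, and let $E_k=ME$. Each $E_l$ is a basis. For $k=2$ these sets are known, since $E_1=X\setminus E$. Let $G$ be the finite group of matrices that commute with $M$ and map each typed set $E_l$ onto itself.

For $S\in G$, the matrix $S^{-1}AS$ is a solution, so it equals $A$ by identifiability. Hence $A$ commutes with $G$. If moreover $S^k=I$, then $AS$ is a solution, so $S=I$. It follows that every element of $G$ has order coprime to $k$.

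Suppose we find any $B$ that commutes with $M$ and satisfies $BE_l=E_{l+1}$ for all $l<k$. Then $S=A^{-1}B$ belongs to $G$, and $M^{-1}B^k=S^k$ is a known permutation of $E$. Its order $o$ equals the order of $S$. Raising it to the power $k^{-1}\bmod o$ gives $S$, and hence $A=BS^{-1}$, in polynomial time.

It remains to find $B$. Let $C_l$ be a matrix whose columns list $E_l$. We need type-preserving permutation matrices $Q_l$ with $BC_l=C_{l+1}Q_l$. Substituting $B=C_1Q_0C_0^{-1}$ turns the requirements into

$$Q_0(C_0^{-1}MC_0)Q_0^{-1}=C_1^{-1}MC_1,$$
$$Q_0(C_0^{-1}C_l)Q_l^{-1}=C_1^{-1}C_{l+1}\qquad(1\le l<k).$$

These equations say that $(Q_0,\dots,Q_{k-1})$ is an isomorphism between two directed graphs on $nk$ vertices. The vertices are colored by layer and type, and the arcs are labeled by the displayed matrix entries. An isomorphism exists because $B=A$ meets the requirements. Finding an isomorphism of colored, labeled graphs reduces to graph isomorphism by standard polynomial-time reductions.

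**Part (iii).** Take two rigid graphs on $q\ge2$ vertices, with adjacency matrices $N$ and $N'$. We may assume both are connected: if exactly one is, they are not isomorphic, and if neither is, we take complements. Put

$$R=I+\frac N{4q},\qquad R'=I+\frac{N'}{4q},\qquad C=\mathrm{diag}(R^{-1}/4,\ R').$$

Let $M=I/4$, and let $X$ consist of the columns of $I$ and of $C$. No column of $R$ or $R'$ lies on an axis, so neither does any column of $R^{-1}$. Since $C$ is invertible, the vectors in $X$ are pairwise non-parallel.

The solutions are the matrices $CQ$, where $Q$ is the matrix of a permutation $\rho$ and

$$QCQ=C^{-1}/4=\mathrm{diag}(R,\ R'^{-1}/4).$$

We have $(QCQ)_{ij}=C_{\rho^{-1}(i),\rho(j)}$. Because $\|R^{-1}/4\|\le1/3$, the only entries of $C$ equal to 1 are the diagonal entries of its second block. So for $i$ in the first block, $\rho^{-1}(i)=\rho(i)$ lies in the second. Thus $\rho$ is an involution exchanging the blocks, and $R_{ij}=R'_{\rho(i)\rho(j)}$. Conversely, every isomorphism gives such an involution and satisfies the equation.

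Solutions therefore correspond bijectively to isomorphisms. If the two rigid graphs are isomorphic, there is exactly one solution. It is regular, and it is identifiable by Proposition 1. To test isomorphism, run the assumed algorithm up to its time bound and check whether its output satisfies (3). □

## S2. Proof of Lemma 3 in Section 4.2

**Groups.** Let $p_0,p_1,p_2$ be the nonzero vectors of $\mathbb F_2^2$. Their only nontrivial linear relation is $p_0+p_1+p_2=0$, and $\det(p_m,p_{m'})=1$ exactly when $m\ne m'$.

For a variable $c$, let $K_c=\mathbb F_2^2$. For a gate $c$, let $K_c$ be the set $(\mathbb F_2^2)^3\times\mathbb F_2$ with product

$$(a_0,a_1,a_2,z)(a_0',a_1',a_2',z')=\big(a_0+a_0',\ a_1+a_1',\ a_2+a_2',\ z+z'+\det(a_0,a_1')\big).$$

Since $\det$ is bilinear, this is a group of order 128. Each coordinate $a_i$ is a homomorphism. For $m=0,1,2$, define

$$H_m=\{(y_0p_m,y_1p_m,y_2p_m,y_2):y\in\mathbb F_2^3\},$$
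$$H'_m=\{(y_0p_m,y_1p_m,y_2p_m,y_2+1):y\in\mathbb F_2^3\}.$$

For $3\le m<k$, let $H_m=H'_m$ be the trivial subgroup. In all cases $H_m$ is a subgroup and $H_m'$ is a left coset of it.

**The graph.** Color the nodes greedily with $O(1)$ colors, so that nodes within distance two in the incidence graph differ. Give one node a color of its own. A color-preserving automorphism of the incidence graph fixes that node, and it fixes the neighbors of any fixed node. It is therefore the identity.

The vertices are the tuples $(c,g,l,m)$, where $c$ is a node, $g\in K_c$, and $l,m\in\mathbb Z_k$. The phase is $l-m\bmod k$. From $(c,g,l,m)$ we draw three kinds of arcs:

1. An arc to $(c,gg',l,m')$, labeled $(1,m,m',g')$, for each $g'\in K_c$ and $m'\in\mathbb Z_k$ that give a different vertex.
2. An arc to $(c,g',l-1,m)$, labeled 2, for each $g'\in K_c$.
3. If $c=(c_0,c_1,c_2)$ is a gate and $m\in\{0,1,2\}$, an arc to $(c_m,a_m(g),l,m)$, labeled 3.

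The weight of an arc is a positive odd integer that injectively encodes its label and the color of $c$. For each gate $c$ and each $m$, mark the vertices $(c,g,m,m)$ with $g\in H_m$ and the vertices $(c,g,m+1,m)$ with $g\in H'_m$.

This is a marked graph. A directed path stays within one node or passes once from a gate to one of its variables. Together with the bounded number of labels, this proves (c).

**Rotations.** Let $\pi$ be a rotation. The vertex sets of the nodes are the connected components under arcs of kinds 1 and 2. Hence $\pi$ induces a color-preserving automorphism of the incidence graph, and so it preserves $c$. The labels of kind 1 show that it preserves $m$. By R2, it increases $l$ by one. The labels of kind 1 then force

$$\pi(c,g,l,m)=(c,\ s_{c,l}\,g,\ l+1,\ m) \tag{6}$$

for some elements $s_{c,l}\in K_c$. The arcs of kind 2 now give (b).

Every map of the form (6) satisfies R2 and preserves arcs of kinds 1 and 2. The remaining requirements are as follows.

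- Arcs of kind 3 are preserved exactly when $a_i(s_{c,l})=s_{c_i,l}$ for every gate $c$, every $i\le2$, and every $l$.
- R3 holds exactly when $s_{c,l}H_l=H'_l$, that is, $s_{c,l}\in H'_l$, for every gate $c$ and every $l$.
- R1 holds exactly when $s_{c,k-1}\cdots s_{c,0}$ is the identity for every node $c$. The cyclic shifts of this product are conjugate to it.

Fix a gate $c$. By R3, $s_{c,l}$ is the identity for $l\ge3$. For $l\le2$ it has the form $(y_{l0}p_l,\,y_{l1}p_l,\,y_{l2}p_l,\,y_{l2}+1)$. Coordinate $a_i$ of $s_{c,2}s_{c,1}s_{c,0}$ is $\sum_ly_{li}p_l$. It vanishes exactly when $y_{0i}=y_{1i}=y_{2i}$; call this common value $y_i$. The last coordinate of the product is then

$$3(y_2+1)+y_0y_1\sum_{0\le l'<l\le2}\det(p_l,p_{l'})=y_2+1+y_0y_1.$$

This vanishes exactly when the NAND constraint holds.

Every variable $c$ occurs in a gate. The arcs of kind 3 therefore give $s_{c,l}=y_cp_l$ for $l\le2$ and $s_{c,l}=0$ otherwise, with the same bit $y_c$ at all its occurrences. So a rotation determines, and is determined by, a satisfying assignment. Conversely, these formulas turn any satisfying assignment into a rotation, where R1 at the variables follows from $p_0+p_1+p_2=0$.

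Taking $u_c=(c,0,0,0)$ and $u'_c=(c,p_0,1,0)$ proves (a). □

## S3. Proof of Lemma 4 in Section 4.3

**Step 1: Linear dependencies.** The row and column sums of $N$ are at most $dw$, so $\|N\|\le dw$. Choose any one vector $f(u,j_u)$ for each $u$. The matrix with these columns is $I+Z$, where

$$\|Z\|\le\varepsilon2^kdw=\frac1{20dw}. \tag{7}$$

It is invertible, and in particular so is $F$. Vectors at distinct vertices are thus linearly independent. The vector $Nb_u$ is nonzero and has $u$th coordinate zero, so any two vectors at $u$ form a basis of $\mathrm{span}(b_u,Nb_u)$. This proves that no two vectors are parallel.

We claim that three distinct vectors are dependent exactly when they belong to one vertex. It remains to exclude $f(u',j)=\alpha b_u+\beta Nb_u$ with $u'\ne u$. Coordinate $u'$ would give $1=\beta N_{u'u}$, so $\beta\ge1/w$. The vertex $u$ has an out-neighbor $u''\notin\{u,u'\}$. In coordinate $u''$, the right side is at least $1/w$ and the left side is at most $\varepsilon2^kw<1/w$. This proves the claim.

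**Step 2: Exponents.** We show that a permutation $\pi$ satisfies R2 and R3 if and only if

$$h'(\pi u,j)=h(u,j)+1\qquad\text{for all }u,j. \tag{8}$$

Reducing (8) modulo $k$ gives R2, so assume R2. If $r(u)=k-1$, both sides of (8) equal $k$. Otherwise (8) says that $U(\pi u)\setminus\{J(\pi u)\}=U(u)$. For $1\le r(u)\le k-2$, both sets are $\{0,\dots,r(u)\}$. For $r(u)=0$, the condition reads $1-J(\pi u)=J(u)$, which is R3.

**Step 3: Rotations give solutions.** A rotation satisfies $\Pi N=N\Pi$, so $\Pi f(u,j)=f(\pi u,j)$. By (8) we have $A_\pi X=Y$, and R1 gives $A_\pi^k=M$. Lemma 1 shows that $A_\pi$ is a solution.

**Step 4: The converse.** Let $B$ be as in the statement, and put $\tilde B=FBF^{-1}$. This invertible map permutes the lines spanned by the $f(u,j)$ and preserves dependent triples. Since $k\ge3$, Step 1 gives a permutation $\pi$ of the vertices and permutations $\tau_u$ of the indices such that

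$$\tilde Bf(u,j)=\gamma_{u,j}\,f(\pi u,\tau_uj),\qquad|\gamma_{u,j}|=2^{h(u,j)-h'(\pi u,\tau_uj)}. \tag{9}$$

Fix $u$. The ratios of the numbers $|\gamma_{u,j}|$ are integer powers of $2^k$. Coordinate $\pi u$ of (9) shows that $\gamma_{u,j}$ is an affine function of $\theta_j$. Since $(\theta_0,\theta_1,\theta_2)=(0,1,3)$,

$$2\gamma_{u,0}-3\gamma_{u,1}+\gamma_{u,2}=0.$$

Divide by the largest of $|\gamma_{u,0}|,|\gamma_{u,1}|,|\gamma_{u,2}|$. Each of the three moduli is then either 1 or at most $1/8$. If they are not all 1, those equal to 1 contribute a nonzero integer to the sum, and the others contribute at most $5/8$ in absolute value. This is impossible. So the three moduli are equal, and the equation forces equal signs. The affine function is therefore a constant $\gamma_u$.

Equation (9) now shows that $\theta_j\mapsto\theta_{\tau_uj}$ is affine. An affine bijection of a finite subset of $\mathbb R$ acts as the identity or as a reflection. The gaps $1,2,4,\dots$ between the $\theta_j$ rule out a reflection. Hence $\tau_u$ is the identity, and

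$$\tilde Bb_u=\gamma_ub_{\pi u},\qquad\tilde BNb_u=\gamma_uNb_{\pi u}.$$

Coordinate $\pi u'$ of the second equation gives $N_{u'u}\gamma_{u'}=\gamma_uN_{\pi u',\pi u}$. The nonzero weights are positive and odd, and each $\gamma_u$ is a signed power of two. So $\pi$ preserves arcs and weights, and $\gamma_u=\gamma_{u'}$ along every arc. By connectivity, $\tilde B=\gamma\Pi$ for a scalar $\gamma$.

Finally, $\tilde B^k=2^{-k}I$ gives R1 and $\gamma=\pm1/2$. Then (9) gives (8), so $\pi$ is a rotation and $B=\pm A_\pi$. □

## S4. Proof of Theorem 2 in Section 4.1

**Part (i).** Regularity and $A^k=2^{-k}I$ follow from Lemma 4. Write $F=I+Z$. Then $2A-\Pi=F^{-1}(\Pi Z-Z\Pi)$. By (7), $\|F^{-1}\|\le20/19$ and

$$\|A-\Pi/2\|\le1/19. \tag{10}$$

This bounds the singular values. Column $u$ of the same identity is

$$2Ab_u=b_{\pi u}+\varepsilon\big(\theta_{J(u)}-\theta_{J(\pi u)}\big)F^{-1}Nb_{\pi u}.$$

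Along an orbit of $\pi$, the values of $J$ are $0,1,2,\dots,k-1$ or $1,0,2,\dots,k-1$. Thus $J(u)\ne J(\pi u)$. Also $\|F^{-1}N-N\|\le\|F^{-1}\|\|Z\|\|N\|\le1/19$, so $F^{-1}N$ is nonzero wherever $N$ is.

Consequently $A_{u'u}\ne0$ whenever $u'=\pi u$ or $\pi u\to u'$ is an arc. Lemma 3(b) gives $A_{uu}\ne0$. Both ends of any arc $\pi u\to u'$ are joined to $u$ in the graph of $A$, so that graph is weakly connected.

Let $R(u)$ be the set of vertices reachable from $u$, including $u$. The coordinate subspace on $R(u)$ is invariant under $F$ and contains every $f(u,j)$. By Lemma 3(c), the restriction of $F$ to it is one of finitely many rational matrices. So $F^{-1}f(u,j)$ is supported on $R(u)$ and has entries in a finite set depending only on $k$. Each vertex lies in $O_k(1)$ of the sets $R(u)$. Since $Ab_u=\frac12F^{-1}f(\pi u,J(u))$, the sparsity and finiteness claims follow, both for $A$ and for the matrix with columns $X$.

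**Part (ii).** By Lemma 3 there is exactly one rotation. Proposition 1 and Lemma 4 give $A'=\pm A$. For odd $k$ we have $(-A)^k\ne M$. For strongly asymmetric $\nu$ we need $A'X=Y$, whereas $-AX=-Y\ne Y$.

**Part (iii).** The residuals $\tilde x_{t+1}-2^{-k}\tilde x_t$ are observable. They are independent copies of $\sum_{v\in X}v\,\xi_v$, where the $\xi_v$ are independent with law $\nu$.

Let $D=O_k(1)$ bound the support sizes of the vectors in $X$. By the proof of (i), the residual's marginal on at most $D$ coordinates belongs to a finite list of laws that depends only on $k$ and $\nu$. For each pair of distinct laws of the same dimension in this list, fix an event to which they give different probabilities. Hoeffding's inequality and a union bound over $O(n^D)$ coordinate sets show that $O_{k,\nu}(\log(n/\delta))$ residuals identify all these marginals with probability at least $1-\delta$. The estimator returns any member of $\mathcal M_k$ of dimension $n$ with those marginals.

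Suppose two members have the same marginals. Let $\Psi(\omega)$ be the difference of their residual log-characteristic functions on a small cube around zero. For a coordinate set $S$, let $\omega_S$ agree with $\omega$ on $S$ and vanish elsewhere. Inclusion–exclusion gives

$$\Psi=\sum_S\Psi_S,\qquad\Psi_S(\omega)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Psi(\omega_{S'}).$$

For $|S|\le D$, we have $\Psi_S=0$ because the marginals agree. For $|S|>D$, we have $\Psi_S=0$ because $\Psi$ is a sum of functions of at most $D$ coordinates each. Thus (4) holds, and the argument of (ii) gives $A'=\pm A$. Both matrices are within $1/19$ of half a permutation matrix, so $A'=A$.

**Part (iv).** We use the theorem of Valiant & Vazirani (1986): if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.

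Given such a formula, write it as a circuit of NAND gates in which every wire leads to the output and feeds at most two gates. Double negations supply the necessary copies. Use one variable per wire. For the output variable $o$, add a new variable $o'$ and the gate $(o',o,o)$, which forces $y_o=1$ and $y_{o'}=0$. We obtain a NAND system $\Phi$ with $q$ nodes and exactly one satisfying assignment. Each variable occurs in at most three gates.

Fix a variable $c$. Append a chain of $q$ new variables starting from $c$, each the NAND of its predecessor with itself. The new system has $3q$ nodes and one satisfying assignment, and every chain variable determines $y_c$. Compute its summary (5). This is the summary of a model in $\mathcal M_k$ with $n\le384k^2q$.

Run the supposed algorithm. Read a chain variable $c'$ as 1 if the entry of $\hat A$ in row $u'_{c'}$ and column $u_{c'}$ has modulus at least $1/4$, and as 0 otherwise. By Lemma 3(a) and (10), a wrong reading requires an error above $0.19$ in that entry. Under the entrywise accuracy criterion, no reading is wrong. Under the Frobenius criterion, the number of wrong readings is at most

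$$\frac{0.36\,n}{0.19^2\cdot8000k^2}\le0.48\,q.$$

In both cases a majority vote along the chain gives $y_c$. Repeating $O(\log q)$ times for each $c$ recovers the whole assignment with probability at least $1/2$. Hence NP = RP.

If $\nu$ is samplable, the reduction can also supply observations. The stationary observed process has the law of

$$\tilde x_t=\sum_{j\ge0}2^{-kj}\sum_{v\in X}v\,\xi_{v,t-j}, \tag{11}$$

which involves only $X$. Truncate the series after polynomially many terms and sample each $\xi$ to polynomially many bits. By Chebyshev's inequality, this produces the requested observations to the requested precision, except with probability $0.01$. Each run still succeeds with probability above $0.6$, which suffices for the argument. □

## S5. Proof of Corollary 1 in Section 4.1

**Part (i).** For $u=(c,g,l,m)$, give the vector indexed by $(u,j)$ in (5) the type $(c,m,j)$. Assign distinct Gamma shapes from $\{1,\dots,n\}$ to these types. This requires no knowledge of the rotation.

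Variable $u$ has type $(c,m,J(u))$. For fixed $c$ and $m$, the numbers of marked vertices in phases 0 and 1 are equal. Each type is therefore used by exactly $|K_c|\le128$ variables.

The matrix $A_\pi$ preserves $c$, $m$ and $j$, so it remains a solution. Proposition 1 and Lemma 4 give identifiability as before. All the noise laws can be sampled in time polynomial in $n$ and the precision. The proof of Theorem 2(iv) thus applies, with each $\xi_v$ in (11) drawn according to the type of $v$.

**Part (ii).** The Gamma laws have distinct absolute skewnesses, so they differ after any rescaling. Their characteristic functions do not vanish. They have no Gaussian factor, because their supports are bounded below. Hence A2 holds, and A1 follows from Theorem 2(i). Identifiability follows from Proposition 1 and Theorem 1(i).

For $0\le\delta\le1$, the total variation distance between the centered Gamma laws of shapes $1+\delta$ and 1 is $O(\delta)$. Indeed, the derivative of the Gamma density with respect to its shape is bounded in $L^1$ for shapes in $[1,2]$, and shifting an exponential law by $\delta$ changes it by at most $\delta$ in total variation.

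Polynomially many noise terms can therefore be coupled to equal those of the model with centered exponential noise, except with probability $\mathrm{poly}(n)\,2^{-n}$. The estimator of Theorem 2(iii) depends on only $O(n\log n)$ noise terms. It thus succeeds with probability at least $0.9$ for large $n$.

By the same coupling and Chebyshev's inequality, the truncated simulation of (11) with exponential noise gives valid approximate observations of the present model, except with probability $0.01+o(1)$. A polynomial-time accurate estimator would again imply NP = RP. □
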